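\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Solvable MAPF Instances on Strongly Connected Directed Graphs Need Only $O(k^2n)$ Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nebel proved that solvable multi-agent pathfinding instances on strongly connected directed graphs have plans of polynomial length, with or without synchronous rotations. We determine the polynomial. For $k$ agents on $n$ nodes, $O(k^2n)$ individual moves suffice, and they can be carried out in $O(kn)$ time steps if agents may follow one another. Both bounds are optimal for all $1\le k<n$ when simple moves are permitted, and for $k=n$ when rotations are permitted. If rotations are the only kind of movement, then $O(k^2)$ rotations suffice, which is optimal as well.
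\end{abstract}

\section{Introduction}

In multi-agent pathfinding (MAPF), $k$ distinguishable agents occupy distinct nodes of a graph with $n$ nodes and have to reach prescribed goal nodes without colliding. On directed graphs (diMAPF), they also have to respect the direction of the arcs. As an example, take the \emph{roundabout}, which consists of the cycle $1\to2\to\dots\to n\to1$ and the additional arc $3\to1$. An agent can let others pass by circling on $1,2,3$. Once it has moved on to node $4$, it must go all the way around before it gets another chance. Reordering the agents is therefore expensive, and can take on the order of $k^2n$ moves. We show that, up to a constant factor, no strongly connected digraph is worse.

For undirected graphs and \emph{simple moves}, in which one agent moves to an empty neighbor, Kornhauser et al.~\cite{kms} established a worst-case plan length of $\Theta(n^3)$, building on work of Wilson~\cite{wilson}. Nakamigawa and Sakuma~\cite{ns} refined this for graphs with $b\ge2$ empty nodes on which every instance is solvable. Their results imply a bound of $O(n^3/b+n^2\log n)$. For synchronous rotations of fully occupied cycles, Yu and Rus~\cite{yurus} proved a quadratic bound on the number of rotations. Foerster et al.~\cite{foerster} gave a matching lower bound, which McManamon and Yu~\cite{my} have recently extended. Sai et al.~\cite{sai} obtained a quadratic bound for two prescribed cycles sharing a node or an edge. In all these settings, a movement can be undone at unit cost.

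Less is known for directed graphs, where deciding solvability is NP-hard~\cite{nebel20}. Botea et al.~\cite{botea} gave a polynomial algorithm for strongly biconnected digraphs with at least two empty nodes. Nebel~\cite{nebel23,nebel24} proved the \emph{small solution hypothesis}: on strongly connected digraphs, plans of polynomial length suffice for simple moves, for rotations, and for their combination. For simple moves, his simulation of a backward move by $O(n^2)$ forward moves yields $O(n^5)$. For rotations, the proof in~\cite{nebel23} uses a general result on permutation groups and states no exponent. Ardizzoni et al.~\cite{ardizzoni} report plans of $O(kn^2c)$ simple moves, where $c$ is the maximal length of a corridor.

We prove a bound of $O(k^2n)$ moves on strongly connected digraphs for all these kinds of movement and any number of empty nodes, even if a rotation is charged one move per participating agent. If agents may follow one another in the same time step, the plans take $O(kn)$ steps (Theorem~\ref{T:main}). With rotations alone, $O(k^2)$ rotations suffice (Corollary~\ref{C:rot}), so the undirected bound survives although each cycle turns in one direction only. The roundabout gives matching lower bounds (Theorem~\ref{T:lower}). In contrast to the undirected bound above, the worst case remains cubic when half of the nodes are empty.

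The main difficulty is that undoing a sequence of movements is costly in a digraph. We therefore place the agents one after the other and never undo the route of an agent. Each placement takes $O(n)$ steps, because a shortest chain of overlapping cycles has only linear total size. In each independent part of the instance, at most 15 agents are left over. Instead of analyzing parities and exceptional graphs, we finish with a counting argument based on a theorem of Olson~\cite{olson}. This last step shows that short plans exist; we make no claim about the time needed to compute them.

The next section fixes the notation. Section~\ref{S:route} shows how to route one agent through all the others, provided there are enough empty nodes. Section~\ref{S:passable} proves the upper bound under the same proviso. Section~\ref{S:general} removes the proviso and gives the lower bound, and the final section lists some open questions.

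\section{Notation and Terminology}

\subsection{Graph Theory}

Digraphs $D=(V,A)$ have no loops. The \emph{underlying graph} $\mathcal G(D)$ has the edge $uv$ whenever $(u,v)$ or $(v,u)$ is an arc. The terms edge, neighbor, degree and cut node refer to $\mathcal G(D)$. Paths and cycles of $D$ are directed, and a cycle may have size two. An edge \emph{lies on} a cycle if one of its orientations does. We write $|H|$ for the number of nodes of $H$.

An \emph{ear} of a sub-digraph $H$ is a path or cycle $s,p_1,\dots,p_\ell,t$ with $s,t\in H$ whose \emph{inner nodes} $p_i$ and whose arcs are not in $H$. It is \emph{open} if $s\ne t$ and \emph{closed} otherwise. The following fact is known (cf.~\cite{wu}).

\begin{proposition}\label{P:ear}
Let $D$ be strongly connected and without a cut node, and let $H\ne D$ be a strongly connected sub-digraph with $|H|\ge2$. Then $H$ has an open ear. If $H$ does not span $D$, it has an open ear with inner nodes.
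\end{proposition}

\begin{proof}
If $H$ spans $D$, take a missing arc. Otherwise, suppose that there is no open ear with inner nodes. For $v\notin H$, consider all paths from $H$ to $v$ and from $v$ to $H$ that have just one node in $H$. This node must be the same node $h(v)$ for all of them. Hence $h$ is constant on each component of $\mathcal G(D)-H$, and its value is the only neighbor of the component in $H$. This is a cut node, a contradiction.
\end{proof}

\subsection{Permutation Groups}

Products of permutations are read from left to right. The \emph{support} of a permutation is the set of points it moves. We use two standard facts.
\begin{itemize}
\item[(F1)] If the supports of $\sigma$ and $\tau$ have exactly one point in common, then $\sigma\tau\sigma^{-1}\tau^{-1}$ is a 3-cycle on this point and one further point of each support.
\item[(F2)] A set of 3-cycles whose supports form a connected hypergraph generates the alternating group on the union of the supports.
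\end{itemize}
We also need the following result~\cite{olson}, in which $B$ need not be closed under inverses.

\begin{theorem}[Olson]\label{T:olson}
Let $B$ be a generating set of a finite group $\mathbf G$ that contains the identity, and let $B^m$ be the set of products of $m\ge1$ elements of $B$. Then $|B^m|\ge\min\{|\mathbf G|,(m+1)|B|/2\}$. In particular, $B^m=\mathbf G$ for $m\ge2|\mathbf G|/|B|$.
\end{theorem}

\subsection{Multi-Agent Pathfinding}

Let $R$ be a set of $k\ge1$ agents. A \emph{state} is an injective map $R\to V$. Unoccupied nodes are \emph{blanks}, and $b=n-k$ is their number. An \emph{instance} $\langle D,R,I,T\rangle$ asks for a transformation of the state $I$ into the state $T$.

In a \emph{step}, each agent waits or traverses one arc, and the result is again a state. The moving agents form disjoint \emph{trains}, which advance along a path ending in a blank, and \emph{rotations}, which advance along a fully occupied cycle. A \emph{simple move} is a train with one agent. A \emph{plan} is a sequence of steps. Its \emph{makespan} is the number of steps, and its \emph{length} is the total number of arc traversals. The length is at most $k$ times the makespan. Every plan can be \emph{serialized} into simple moves and single rotations without changing its length.

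We fix a parameter $\rho\in\{2,3,\infty\}$ and permit all trains and all rotations on cycles of size at least $\rho$. Thus, $\rho=\infty$ corresponds to simple moves only. The setting with rotations only will be reduced to the case $b=0$. In all upper bounds, each step consists either of trains only or of a single rotation, and all implied constants are absolute.

A cycle $C$ is \emph{movable} in a state if $|C|\ge\rho$ or $C$ contains a blank. Parts (a) and (b) below are essentially Nebel's observations on undoing moves~\cite{nebel23}.

\begin{proposition}\label{P:basic}
Let $D$ be strongly connected.
\begin{itemize}
\item[(a)] The agents on a movable cycle $C$ can be brought into any arrangement on $C$ with the same cyclic order in $O(|C|)$ steps, while all other agents wait.
\item[(b)] Reachability between states is symmetric.
\item[(c)] The set $U$ of occupied nodes can be changed into any set $U'$ of the same size by at most $n|U\setminus U'|$ simple moves.
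\end{itemize}
\end{proposition}

\begin{proof}
(a) Represent the initial and final positions modulo $|C|$ by integers $s_1<\dots<s_j<s_1+|C|$ and $t_1<\dots<t_j<t_1+|C|$, where $s_j\le t_1<s_j+|C|$. At time $\tau$, put agent $i$ at $\min\{s_i+\tau,t_i\}$. This preserves the strict inequalities and takes at most $3|C|$ steps.

(b) Each simple move or rotation takes place on a movable cycle, so it can be undone by (a).

(c) Take a path from some $u\in U\setminus U'$ to some $u'\in U'\setminus U$. Move the foremost agent on it to $u'$, the next one to the former node of the foremost one, and so on. This replaces $u$ by $u'$ in fewer than $n$ moves. Repeat.
\end{proof}

An application of (a) is called \emph{turning} $C$. To \emph{push from} a node $v$ within a strongly connected sub-digraph means to move the train on a shortest path from $v$ to a blank of this sub-digraph. Afterwards, $v$ is blank. As in~\cite{nebel23}, we sometimes put \emph{virtual agents} on blanks. Deleting them from a plan leaves a valid plan.

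\section{DiMAPF With One Distinguished Agent}\label{S:route}

In this section and the next one, $D$ is strongly connected and $n\ge2$. We first move a single agent $x$ to a given node, without caring where the other agents end up.

\subsection{Stations and Corridors}

A cycle is \emph{proper} if its size is at least $\min\{\rho,3\}$. An edge that lies on no proper cycle is a \emph{bridge}. There are no bridges if $\rho=2$. The name is justified by a fact that goes back to Boesch and Tindell~\cite{bt}.

\begin{proposition}\label{P:bridge}
Both orientations of a bridge are arcs. Deleting them splits $D$ into two strongly connected \emph{sides} with no arc between them.
\end{proposition}

\begin{proof}
Every arc lies on a cycle, so a bridge $uv$ lies on a cycle of size two. After the deletion, there is no path between $u$ and $v$ in either direction. However, each node is still reachable from one of them and still reaches one of them. So the nodes reachable from $u$ and those reachable from $v$ partition $V$ into two strongly connected sets, and no arc leaves either set.
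\end{proof}

A node on no proper cycle is a \emph{leaf} if it has degree one and a \emph{junction} if it has degree at least three. The \emph{branches} of a junction are the components that remain after its deletion. Each of them is a side of a bridge. A \emph{station} is a proper cycle, a junction or a leaf. Its \emph{reserve} is
\[
r(Z)=\begin{cases}1&\text{if $Z$ is a junction, or if $Z$ is a cycle and $\rho=\infty$,}\\0&\text{otherwise.}\end{cases}
\]
A \emph{corridor} is a path $v_0,\dots,v_e$ of $e\ge1$ bridges whose ends lie on stations $Z$ and $Z'$ and whose other nodes lie on no station. These other nodes have degree two, and every bridge belongs to a corridor. The \emph{demand} of the corridor is $e+r(Z)+r(Z')$. We call $D$ \emph{$b$-passable} if
\begin{itemize}
\item every corridor has demand at most $b$, and
\item in case $\rho=\infty$, either $b\ge2$, or $b=1$ and $D$ has no cut node.
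\end{itemize}

The agent $x$ \emph{holds} a leaf if it is on the leaf. It holds a proper cycle if it is on the cycle and the cycle is movable. It holds a junction if it is on the junction and at least two branches contain blanks.

\begin{lemma}\label{L:import}
Let $Z$ be a cycle of size at least three with at most one blank. Let $H\supseteq Z$ be a strongly connected sub-digraph with a blank off $Z$, and suppose that $x$ holds $Z$ or is outside $H$. Then $O(1)$ steps within $H$ increase the number of blanks on $Z$ by one, without moving $x$ off $Z$.
\end{lemma}

\begin{proof}
Take a shortest path in $H$ from $Z$ to a blank off $Z$, and let $y$ be its first node. If $Z$ is not movable, then $y$ carries an agent other than $x$. Otherwise, this can be achieved by advancing all agents on $Z$ at most twice. Now move the train on the path.
\end{proof}

For a corridor $v_0,\dots,v_e$, let $W_i$ be the side of the bridge $v_{i-1}v_i$ that contains $v_i$. An agent at one end of a bridge can \emph{enter} the opposite side whenever that side has a blank: push from the other end within that side, and cross the bridge.

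\begin{lemma}\label{L:corridor}
Let $v_0,\dots,v_e$ be a corridor from $Z$ to $Z'$ with demand at most $b$.
\begin{itemize}
\item[(a)] If $x$ holds $Z$, then $O(e+|Z|)$ steps lead to a state in which $x$ is on $v_0$ and $W_1$ has at least $e+r(Z')$ blanks. If $Z'$ is an initially occupied leaf, no agent moves onto it during these steps.
\item[(b)] If $x$ is on $v_{i-1}$ and $W_i$ has at least $e-i+1+r(Z')$ blanks, then $x$ can walk along the corridor and hold $Z'$ after $O(e+|Z'|)$ steps.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $Z$ is a leaf, all blanks are in $W_1$ and we are done. Otherwise, let $X$ be the sequence $v_1,\dots,v_e$, extended by an in-neighbor of $v_e$ in $W_e$ if $r(Z')=1$. Then $|X|=e+r(Z')$, and $X$ read backwards is a path.

While $W_1$ has fewer than $|X|$ blanks, perform the following round. If there is an agent on $v_1$, \emph{export} it from $W_1$, as described below. Then advance all agents on $X$ by one node towards $v_1$. After $|X|$ rounds, $X$ would be empty, so there are at most $|X|$ rounds. At the start of each round, at least $b-|X|+1\ge r(Z)+1$ blanks lie outside $W_1$. It remains to carry out an export in $O(1)$ steps.

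Suppose that $Z$ is a cycle. If it has only $r(Z)$ blanks, apply Lemma~\ref{L:import} with $H=D-W_1$. Then move the train that starts at $v_1$, continues to $v_0$ and follows $Z$ to the first blank. Afterwards, $x$ still holds $Z$. When all rounds are finished, turn $x$ to $v_0$.

Suppose that $Z$ is a junction and that at least one round is needed. Before the first round, we make sure that two branches other than $W_1$ contain blanks. If this is not yet so, then one branch $Y\ne W_1$ has at least two blanks, $W_1$ has a blank, and a third branch $Y'$ is full. Let $x$ enter $W_1$. Let the agent next to $v_0$ in $Y'$ move to $v_0$ and enter $Y$. Then let $x$ return.

For an export, let $Y$ have the most blanks among the branches other than $W_1$, and let $Y'$ be another of these branches with a blank. Let $x$ enter $Y'$, let the agent on $v_1$ move to $v_0$ and enter $Y$, and let $x$ return. If at least three blanks were outside $W_1$, then two branches other than $W_1$ still contain blanks. If there were only two, then $W_1$ now has $b-1\ge|X|$ blanks, and this was the last round.

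In $W_1$, agents move away from $v_0$ only in the preparation before the first round. That movement ends in a blank, so it does not reach an occupied leaf.

(b) Let $x$ enter $W_i,\dots,W_{e-1}$ in turn. It is then on $v_{e-1}$, and $W_e$ has at least $1+r(Z')$ blanks. If $Z'$ is a cycle and $\rho=\infty$, apply Lemma~\ref{L:import} within $W_e$ until $Z'$ has two blanks, turn $Z'$ so that $v_e$ is blank, and move $x$ there. In all other cases, let $x$ enter $W_e$. If $Z'$ is a junction, then $v_{e-1}$ and a node of $W_e$ are now blanks in different branches.
\end{proof}

\subsection{Routing in Linear Time}

With a single blank and no rotations, $x$ needs to take the blank along when it changes from one cycle to another. Call two cycles, proper or not, \emph{linked} if they share at least two nodes.

\begin{lemma}\label{L:chain}
If $D$ has no cut node, then any two cycles are the ends of a sequence $C_1,\dots,C_m$ of cycles in which consecutive members are linked and $\sum_i|C_i|\le4n$.
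\end{lemma}

\begin{proof}
Let $H$ be the union of all cycles that can be reached from the first cycle by such sequences. An open ear of $H$ and a path in $H$ would form a further cycle sharing an arc with one of them. So $H=D$ by Proposition~\ref{P:ear}. Every cycle therefore shares an arc with a reachable one and is itself reachable.

Take a shortest sequence. Non-consecutive members share at most one node. Consider the bipartite incidence graph between $V$ and the members with odd index. We claim that it is a forest.

If not, take a shortest undirected cycle $C_{i_1},u_1,C_{i_2},u_2,\dots,C_{i_h},u_h$ in it, and put $u_0=u_h$. We have $h\ge3$. Members that are consecutive on it share only the node $u_j$ between them, and by minimality the other pairs of members are disjoint. Hence the paths from $u_{j-1}$ to $u_j$ along $C_{i_j}$ form a cycle of $D$, which is linked to every $C_{i_j}$. The smallest and the largest $i_j$ differ by at least four, so the sequence can be shortened. This proves the claim.

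If there are $m'$ members with odd index, their total size is thus at most $n+m'$. It is also at least $2m'$, so it is at most $2n$. The same holds for the even indices.
\end{proof}

\begin{lemma}\label{L:route}
Let $D$ be $b$-passable. From any state with $b$ blanks, each of the following can be achieved in $O(n)$ steps for any agent $x$.
\begin{itemize}
\item[(i)] $x$ is on a given node.
\item[(ii)] For a given arc $(t,t^+)$ whose edge is not a bridge, $x$ is on $t$, and $t^+$ is blank if $\rho=\infty$.
\item[(iii)] $x$ holds a given station, provided that $(\rho,b)\ne(\infty,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $b\ge1$, we begin by pushing from the node of $x$. Then $x$ and a blank are on the two ends of an arc.

Let $(\rho,b)=(\infty,1)$. Apply Lemma~\ref{L:chain} to a cycle through this arc and a cycle through $(t,t^+)$. Turn each $C_i$, $i<m$, so that $x$ and the blank lie on $C_{i+1}$, and finally turn $C_m$. This works for any arc $(t,t^+)$ and gives (i) and (ii).

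In the other cases, it suffices to prove (iii). Then (ii) follows by turning a proper cycle on which the edge lies. Claim (i) is clear for nodes on stations, and every other node is passed when $x$ traverses its corridor by Lemma~\ref{L:corridor}.

First we make $x$ hold some station. If $b=0$, then $\rho$ is finite and there are no bridges, so $x$ holds a cycle already. If $b\ge1$ and the edge carrying $x$ and the blank lies on a proper cycle, then $x$ holds that cycle. Otherwise, it is an edge $v_{i-1}v_i$ of a corridor from $Z$ to $Z'$, and $x$ can be put on either of its ends. There are
\[
b-1\ \ge\ (i-1+r(Z))+(e-i+r(Z'))
\]
further blanks. So Lemma~\ref{L:corridor}(b) applies in at least one of the two directions.

Call two stations adjacent if they intersect or are joined by a corridor. Every edge lies on a proper cycle or a corridor, so all stations are connected by this relation. Take a shortest sequence from the station held by $x$ to the given one. Its non-consecutive members are disjoint. Hence its members have total size at most $2n$, and no corridor is used twice. Corridors are handled by Lemma~\ref{L:corridor}. It remains to pass from a cycle $Z$ to an intersecting cycle $Z'$ in $O(|Z|)$ steps.

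If $\rho$ is finite, turn $x$ to a common node. If $\rho=\infty$ and there are two common nodes, turn $Z$ so that $x$ is on one and the other is blank. Finally, let $\rho=\infty$, so $b\ge2$, and let $z$ be the only common node. If $Z'-z$ has no blank, use Lemma~\ref{L:import} to make sure that $Z$ has two blanks. Then move the train that starts at the predecessor of $z$ on $Z'$ and follows $Z$ to the first blank. Now both $Z$ and $Z'-z$ have a blank, and we turn $x$ to $z$.
\end{proof}

\section{DiMAPF on Passable Digraphs}\label{S:passable}

We now fill the digraph from the outside in, until only a simple core is left. Filling one ear after the other is the strategy of Surynek~\cite{surynek} and Botea et al.~\cite{botea}. Here it has to cope with cut nodes, with corridors, and with fewer than two blanks.

\subsection{Cores and Ears}

A \emph{cycle pair} consists of two distinct proper cycles whose intersection is a path. This path may be a single node, except when $(\rho,b)=(\infty,1)$. A \emph{chord} of a proper cycle $C$ is an arc $(u,v)\notin C$ that forms a proper cycle with the path from $v$ to $u$ on $C$. A chord thus yields a cycle pair.

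We call $D$ a \emph{ring} if it has a spanning proper cycle without a chord. A \emph{core} is a junction with three leaves (a \emph{claw}), a proper cycle with one leaf attached, or a digraph spanned by a cycle pair.

\begin{lemma}\label{L:decomp}
Let $D$ be $b$-passable and not a ring, and let $k\ge2$. There are strongly connected $b$-passable sub-digraphs $D_0\subset\dots\subset D_m$ such that $D_0$ is a core, $D_m$ spans $D$, and each $D_i$ arises from $D_{i-1}$ by adding a leaf or an ear with inner nodes. In the case of an ear, the following hold.
\begin{itemize}
\item[(1)] $D_{i-1}$ contains a proper cycle.
\item[(2)] The ear lies on a proper cycle $C$ of $D_i$ that misses a node of $D_{i-1}$ and uses no bridge of $D_{i-1}$.
\item[(3)] If the ear is closed, its end is a leaf of $D_{i-1}$ or lies on a proper cycle of $D_{i-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with a proper cycle $H$. If it spans $D$, then it has a chord, and we take $D_0=D$. If there is no proper cycle, then $\mathcal G(D)$ is a tree. It is not a path, whose demand would be $n-1>b$. In this case, start with a claw $H$.

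We extend $H$ until it spans $D$. If $(\rho,b)=(\infty,1)$, we add open ears with inner nodes by Proposition~\ref{P:ear}. Then $H$ never has a cut node or a bridge. In the other cases, choose an edge $sv$ with $s\in H$ and $v\notin H$, and apply the first suitable rule.
\begin{enumerate}
\item If $s$ lies on a proper cycle of $D$ but on none of $H$, add such a cycle.
\item If $sv$ lies on a proper cycle of $D$, add the ear of $H$ on this cycle that contains $v$.
\item Otherwise, add the bridge $sv$. If $s$ was a leaf of $H$ and is a junction of $D$, the next extension adds a further bridge at $s$.
\end{enumerate}
A leaf of $H$ is separated from the rest of $H$ by a bridge of $D$, so no ear of Rule~2 ends in it. Therefore, in Rule~1 the node $s$ is still a leaf of $H$, and the cycle is a closed ear. An ear of Rule~2 is either a whole proper cycle, or it is open and forms a cycle of size at least three with a path of $H$. It follows that all bridges of $H$ are bridges of $D$.

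Except between the two paired extensions of Rule~3, every corridor of $H$ is part of a corridor of $D$. Each of its ends is a leaf of $H$ or has the same reserve as in $D$, so its demand is at most $b$. Between the paired extensions, one corridor runs one edge past a junction of $D$. It then ends with reserve $0$ instead of $1$, so its demand is again at most $b$. Thus $H$ is always $b$-passable.

The initial claw, or the first extension of the initial cycle, is a core. Let $D_0$ be the last core in the sequence. It remains to check that for each later ear, $C$ misses a node of $D_{i-1}$. Otherwise, all nodes of $D_{i-1}$ lie on the path $C\cap D_{i-1}$. A proper cycle of $D_{i-1}$ has an arc outside this path. If $\rho\ge3$, it even has an arc whose ends are not consecutive on the path. This arc is a chord of $C$, so $D_i$ would be a core.
\end{proof}

\begin{lemma}\label{L:fill}
Let $p_1,\dots,p_\ell$ be the nodes added to $D_{i-1}$ in Lemma~\ref{L:decomp}, in their order on the ear. Suppose that $D_i$ contains $b$ blanks and $k'\ge1$ agents, and let $j=\min\{\ell,k'\}$. Then any $j$ of these agents $a_1,\dots,a_j$ can be brought to $p_1,\dots,p_j$ in $O(jn)$ steps within $D_i$.
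\end{lemma}

\begin{proof}
For a leaf, apply Lemma~\ref{L:route}(i) to $D_i$. So consider an ear from $s$ to $t$ with its cycle $C$, and write $H=D_{i-1}$. The ear is \emph{full} if all its inner nodes are occupied.

If $k'>\ell$, make the ear full by Proposition~\ref{P:basic}(c). Then $H$ has $b'=b$ blanks. If $k'\le\ell$, move all agents into the ear, and put virtual agents on its remaining inner nodes and on one node of $H$. Then $H$ has $b'=|H|-1$ blanks. This preparation takes at most $jn$ steps.

In both cases, $H$ contains an agent and is $b'$-passable. For $b'=|H|-1$, note that each corridor end with reserve $1$ has a neighbor outside the corridor, and that $|H|\ge3$ if $\rho=\infty$. So Lemma~\ref{L:route} can be applied within $H$ whenever the ear is full.

Suppose that the ear is full and $a_1,\dots,a_{h-1}$ are on $p_1,\dots,p_{h-1}$. We extend this to $x=a_h$ in $O(n)$ steps.

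\emph{Case 1: The ear is open or $\rho$ is finite.} Any agent in $H$ can be \emph{delivered}, that is, brought to $t$ by steps within $H$ so that $C$ is movable afterwards. For finite $\rho$, use Lemma~\ref{L:route}(i). For $\rho=\infty$, use part (ii) with the arc of $C$ that leaves $t$. Proceed as follows.
\begin{enumerate}
\item If $x$ is in the ear, deliver any agent of $H$. Now $C$ carries at least $\ell+1$ agents. Turn it so that $x$ is on $t$ and the ear is full. The agents $a_1,\dots,a_{h-1}$ were behind $x$, so they are still in the ear.
\item Route $x$ to a node of $H$ off $C$. If $C$ is not movable, move the train on a shortest path in $H$ from $C$ to a blank. This keeps $x$ off $C$. Turn $C$ so that the ear is full and $a_1,\dots,a_{h-1}$ are on its last $h-1$ inner nodes.
\item Deliver $x$. Now $a_1,\dots,a_h$ are consecutive on $C$. Turn $C$ so that they are on $p_1,\dots,p_h$ and the ear is full.
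\end{enumerate}

\emph{Case 2: The ear is closed and $\rho=\infty$.} Since $D_i$ has a cut node, $b\ge2$, and hence $b'\ge2$. Let $H^+$ arise from $H$ by attaching $p_\ell$ as a leaf to $s$, using the real arc $(p_\ell,s)$ and a fictitious arc $(s,p_\ell)$. Consider the corridor of $H^+$ that ends in $p_\ell$. By Lemma~\ref{L:decomp}(3), it starts at a station $Z$ of $H$.

Its demand is at most $b'$. Indeed, if $s$ lies on a proper cycle of $H$, the demand is $2$. Otherwise, $s$ is a leaf of $H$ at the end of a corridor with $e$ edges. The station $Z$ is not a leaf, because $H$ contains a proper cycle. The demand is then $e+2$. This equals the demand of the corridor from $Z$ to $C$ in $D_i$, so it is at most $b$. It is also at most $|H|-1$, since the end of the corridor in $Z$ has two further neighbors.

Let $y$ be any agent in $H$. Make it hold $Z$ by steps within $H$, and apply Lemma~\ref{L:corridor}(a) to $y$ in $H^+$. This does not use the fictitious arc, and it empties all nodes of the corridor after the first one. Let $y$ walk to $s$. Then turn $C$ so that $y$ is on $p_\ell$ and the agents from $p_1,\dots,p_{\ell-1}$ are back on their nodes. We have replaced the agent on $p_\ell$ by $y$, and the replaced agent is in $H$.

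Moreover, the agents of the full ear can be shifted cyclically among its inner nodes by any amount: push from $s$ within $H$, and turn $C$. By shifting, replacing and shifting back, we can replace the agent on any inner node by any agent of $H$, while the other inner nodes keep their agents. If $x$ is in the ear, first replace it by some agent of $H$. Then replace the agent on $p_h$ by $x$.
\end{proof}

\subsection{Cycle Pairs}

Like Wilson~\cite{wilson}, Kornhauser et al.~\cite{kms} and Nebel~\cite{nebel23}, we obtain 3-cycles from commutators. We have to make sure that only $O(1)$ inverses of the generators are needed per agent.

\begin{lemma}\label{L:pair}
Let $\alpha=(u_1\cdots u_m\ y_1\cdots y_g)$ and $\beta=(u_1\cdots u_m\ z_1\cdots z_h)$ act on $N=m+g+h\ge14$ occupied points, where $m,h\ge1$, $0\le g\le h$ and $m+g\ge2$. The points can be listed as $q_1,\dots,q_N$ such that any $j\le N-2$ agents $a_1,\dots,a_j$ can be brought to $q_1,\dots,q_j$ by $O(jN)$ applications of $\alpha$ and $\beta$.
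\end{lemma}

\begin{proof}
Call a permutation \emph{cheap} if it is a product of $O(N)$ factors $\alpha$ and $\beta$. All powers of $\alpha$ and $\beta$ are cheap, including the negative ones.

\emph{Case $g\ge1$.} A direct calculation gives
\[
\kappa=\alpha\beta\alpha^{-1}\beta^{-1}=
\begin{cases}(u_1\ z_h\ y_g)&\text{if }m=1,\\ (u_{m-1}\ u_m)(y_g\ z_h)&\text{if }m\ge2.\end{cases}
\]
The support of $\kappa$ consists of $y_g$ and a set of at most three points of $\beta$. At most seven powers of $\beta$ map this set to a set that meets it, whereas $\beta$ has order at least eight. So for some $i$, the supports of $\kappa$ and $\beta^{-i}\kappa\beta^i$ share only $y_g$. By (F1), there is a cheap 3-cycle on $y_g$ and two points of $\beta$.

Conjugating by powers of $\beta$, we see that every point of $\beta$ lies in a cheap 3-cycle with $y_g$. Let $\tau$ be such a 3-cycle for $z_1$. Conjugating $\tau$ by powers of $\alpha$, we see that every point of $\alpha$ lies in a cheap 3-cycle with $z_1$. So any three points are covered by $\tau$ and three further cheap 3-cycles, each of which meets $\tau$. These generate a group of bounded order, which by (F2) contains both 3-cycles on the three points. Hence all 3-cycles are cheap. For any listing of the points, we can now place each agent by at most one 3-cycle that fixes the agents placed before.

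\emph{Case $g=0$.} Write $\alpha=(1\cdots m)$ and $\beta=(1\cdots N)$ with $2\le m<N$, and list the points as $m+1,\dots,N,1,\dots,m$. We first insert the agents destined for points above $m$, in reverse order.

Suppose that the agents inserted so far form a block starting at $m+1$, and let $x$ be the next one. Apply $\beta$ until $x$ is in $\{1,\dots,m\}$. From then on, apply $\alpha$ if $x$ is on $m$, and $\beta$ otherwise. This keeps $x$ in $\{1,\dots,m\}$ and preserves the cyclic order of the other $N-1$ agents. The applications of $\beta$ bring these agents to $m+1$ one after the other, and $\alpha$ is never applied twice in a row. So after at most $2N$ applications, the block starts at $m+1$ again. Now bring $x$ to $m$ by a power of $\alpha$, and apply $\beta$ once. The block has grown by $x$.

For the remaining agents, note that $\alpha\,\beta^{-1}\alpha^{-1}\beta=(1\ \ m{+}1\ \ m)$. Conjugating by powers of $\alpha$, we see that each of $1,\dots,m$ lies in a cheap 3-cycle with $m+1$. By (F2), as before, all 3-cycles on $\{1,\dots,m\}$ are cheap, and we finish as in the first case.
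\end{proof}

\begin{lemma}\label{L:core}
Suppose that the core $D_0$ of Lemma~\ref{L:decomp} contains $b$ blanks and $j\ge1$ agents. There are distinct nodes $q_1,\dots,q_j$ and a set $F$ of at most 15 nodes in $D_0$ with the following property. From every state and for every numbering $a_1,\dots,a_j$ of these agents, $O(jn)$ steps within $D_0$ bring each $a_i$ to $q_i$ if $q_i\notin F$, and into $F$ otherwise.
\end{lemma}

\begin{proof}
If $|D_0|\le15$, let $F$ consist of all its nodes. This covers the claw.

Let $D_0$ be a cycle $C$ with a leaf attached at $u$. Since $b\ge1+r(C)$, we can move all agents onto $C$, and $C$ is then movable. For $i=2,\dots,j$, turn $a_i$ to $u$ and move it to the leaf. Turn $C$ so that $u$ is blank and $a_{i-1}$ is on the predecessor of $u$, and move $a_i$ back. In the end, the cyclic order is $a_1,\dots,a_j$. A last turn brings the agents to fixed consecutive nodes of $C$, and we take $F=\emptyset$.

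Let $D_0$ be spanned by a cycle pair with at least 16 nodes. If $\rho=\infty$, we set nodes aside: one shared node if there are at least two, and otherwise one unshared node of each cycle. The second alternative occurs only if $b\ge2$. Make these nodes blank by Proposition~\ref{P:basic}(c), and put virtual agents on all other blanks.

On each of the two cycles, the cyclic permutation of the nodes not set aside takes at most two steps. For finite $\rho$, it is a rotation. For $\rho=\infty$, advance all agents on the cycle, and then advance once more the agent that has arrived on the node set aside. Lemma~\ref{L:pair} applies to these two permutations. We place the first $\min\{j,N-2\}$ agents and take $F=\{q_{N-1},q_N\}$.
\end{proof}

\subsection{The Last Agents}

We have not yet used that the instance is solvable. This assumption is needed only for the agents in $F$.

\begin{theorem}\label{T:passable}
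Every solvable instance with $b$ blanks on a strongly connected $b$-passable digraph has a plan of makespan $O(kn)$.
\end{theorem}

\begin{proof}
The case $k=1$ is trivial. On a ring, every permitted step preserves the cyclic order, so Proposition~\ref{P:basic}(a) applies.

Otherwise, take the sequence of Lemma~\ref{L:decomp}. Apply Lemma~\ref{L:fill} to $D_m,D_{m-1},\dots,D_1$ and then Lemma~\ref{L:core} to $D_0$, stopping when no agent is left. Each digraph treated contains all $b$ blanks, because the nodes outside it have been filled. We obtain fixed nodes $q_1,\dots,q_k$ and a fixed set $F$ with $|F|\le15$ such that, for every numbering $a_1,\dots,a_k$ of the agents, some plan with at most $L=O(kn)$ steps leads from $I$ to a state with $a_i$ on $q_i$ if $q_i\notin F$, and with $a_i$ in $F$ otherwise.

The $k!$ numberings yield at least $k!/15!$ distinct states, which have at most $2^{15}$ distinct sets of occupied nodes. So at least $k!/K$ of them have the same occupied set $U$, where $K=2^{15}\cdot15!$.

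Whether a plan can be executed depends only on the occupied nodes. Let $\mathbf G$ be the group of permutations of $U$ induced by plans from $U$ to $U$. Let $B\subseteq\mathbf G$ consist of those induced by plans with at most $L+2kn+1$ steps. It contains the identity. Prefixing the above plans with one fixed plan from $U$ to $I(R)$, given by Proposition~\ref{P:basic}(c), shows that $|B|\ge k!/K\ge|\mathbf G|/K$.

Furthermore, $B$ generates $\mathbf G$. To see this, consider a serialized plan $\sigma_1\cdots\sigma_d$ with occupied sets $U=U_0,U_1,\dots,U_d=U$. Choose plans $f_i$ from $U$ to $U_i$ and $g_i$ from $U_i$ to $U$ with at most $kn$ steps each, empty for $i\in\{0,d\}$. Regarding plans as bijections between occupied sets, we have
\[
\sigma_1\cdots\sigma_d=\prod_{i=1}^{d}(f_{i-1}\sigma_ig_i)(f_ig_i)^{-1},
\]
and each expression in parentheses belongs to $B$.

By Theorem~\ref{T:olson}, $B^{2K}=\mathbf G$. So every element of $\mathbf G$ is induced by a plan with $O(kn)$ steps.

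Finally, Proposition~\ref{P:basic}(c) gives states $I'$ and $T'$ with occupied set $U$, together with plans of at most $kn$ steps from $I$ to $I'$ and from $T'$ to $T$. The instance is solvable and reachability is symmetric, so an element of $\mathbf G$ transforms $I'$ into $T'$.
\end{proof}

\section{DiMAPF: The General Case}\label{S:general}

If a digraph is not passable, the instance falls apart. This is the isthmus argument of Kornhauser et al.~\cite{kms}, adapted to arcs and rotations.

\begin{lemma}\label{L:split}
Consider a solvable instance on a strongly connected digraph that is not $b$-passable, where $(\rho,b)\ne(\infty,0)$. There are two solvable instances on strongly connected sub-digraphs, with $k_1,k_2\ge1$ agents and $k_1+k_2=k$, such that any plans for them and at most $4n$ further steps give a plan for the original instance.
\end{lemma}

\begin{proof}
If $b=0$, then $D$ has a bridge. No agent can cross it, and we take its two sides.

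Let $b\ge1$. We partition $V$ into non-empty sets $V_1,V_2$ and a path $X=x_1,\dots,x_b$ of $b-1$ bridges such that
\begin{itemize}
\item every edge leaving $V_1$ ends in $x_1$, and every edge leaving $V_2$ ends in $x_b$;
\item no node of $X$ lies on a cycle of size at least $\rho$.
\end{itemize}
If $(\rho,b)=(\infty,1)$ and there is a cut node, let $X$ be this node. Otherwise, some corridor has demand greater than $b$. After omitting its ends of reserve $0$, it still has $e-1+r(Z)+r(Z')\ge b$ nodes. Let $X$ consist of $b$ consecutive ones. Both $V_1$ and $V_2$ are non-empty, since an end of reserve $1$ has a neighbor outside the corridor. The sets $V_1\cup X$ and $V_2\cup X$ induce strongly connected digraphs.

From any state, $X$ can be emptied in $2b$ steps. If $V_i$ has $j_i$ blanks, then $X$ carries $j_1+j_2$ agents. Advance the first $j_1$ of them simultaneously towards $x_1$. An agent on $x_1$ leaves $X$ as the rear of a train that ends in a nearest blank of $V_1$. This takes at most $b$ steps, and the other $j_2$ agents are treated in the same way.

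Apply this to $I$, and apply it to $T$ in the reversed digraph. We obtain states $I'$ and $T'$ in which $X$ is blank, and plans from $I$ to $I'$ and from $T'$ to $T$ with at most $4n$ steps in total. By Proposition~\ref{P:basic}(b), there is a serialized plan from $I'$ to $T'$.

Call the $k_i=|V_i|$ agents that $I'$ places in $V_i$ the \emph{$i$-agents}. We claim that throughout this plan, the $i$-agents stay in $V_i\cup X$, and on $X$ the 1-agents precede the 2-agents. Rotations avoid $X$ and preserve these properties. A simple move could violate them only by taking a 1-agent from $x_b$ into $V_2$, or symmetrically. But if a 1-agent is on $x_b$, then all 2-agents are in $V_2$, so $V_2$ is full. This proves the claim. The movements of the $i$-agents therefore solve the restriction of $I'$ and $T'$ to these agents on $V_i\cup X$.

Conversely, plans for the two restrictions can be executed one after the other, since each of them begins and ends with $X$ blank.
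\end{proof}

\begin{theorem}\label{T:main}
There is a constant $c$ such that, for each $\rho\in\{2,3,\infty\}$, every solvable diMAPF instance with $k$ agents on a strongly connected digraph with $n$ nodes has a plan of makespan at most $ckn$ and length at most $ck^2n$. The bound on the length also holds if each step has to be a single simple move or a single rotation.
\end{theorem}

\begin{proof}
We prove the bound $(ck-4)n$ on the makespan by induction on $k$. If $n=1$ or $(\rho,b)=(\infty,0)$, no agent can move, and the empty plan suffices. For $b$-passable digraphs, the bound follows from Theorem~\ref{T:passable} if $c$ is large enough. Otherwise, Lemma~\ref{L:split} gives a makespan of at most
\[
(ck_1-4)n+(ck_2-4)n+4n=(ck-4)n.
\]
Each step moves at most $k$ agents, and serialization preserves the length.
\end{proof}

\begin{corollary}\label{C:rot}
If only rotations are permitted, with or without those of size two, then every solvable instance with $k$ agents on any digraph can be solved by $O(k^2)$ rotations, and hence by a plan of length $O(k^3)$.
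\end{corollary}

\begin{proof}
The blanks never change, so we delete them. Each rotation takes place within one strongly connected component of the remaining digraph. These components are fully occupied. On a component with $k_i$ nodes, Theorem~\ref{T:main} gives a plan of at most $ck_i^2$ steps, each of which is a single rotation.
\end{proof}

We also obtain an explicit bound for the plans that certify membership of diMAPF in NP~\cite{nebel20,nebel23}.

\begin{corollary}\label{C:general}
For each $\rho$, every solvable instance on an arbitrary digraph has a plan of makespan $O(k^2n)$.
\end{corollary}

\begin{proof}
Take a serialized plan. At most $2k$ moves enter or leave a given strongly connected component $H$. They divide the movements inside $H$ into at most $2k+1$ groups. Each group can be postponed until just before the next such move, or until the end, and then be replaced by $O(k|H|)$ steps. Now sum over all components.
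\end{proof}

For the lower bound, we count changes of orientation of triples of agents, as has been done for undirected cycles with a chord~\cite{foerster,my}.

\begin{theorem}\label{T:lower}
Let $n\ge4$. Let $1\le k<n$ with $\rho$ arbitrary, or let $k=n$ with $\rho$ finite. Then the roundabout with $n$ nodes has a solvable instance with $k$ agents for which every plan has length $\Omega(k^2n)$ and makespan $\Omega(kn)$.
\end{theorem}

\begin{proof}
It suffices to bound the length. If $k=n$, then $(1\ 2\ 3)$ and its conjugates under $(1\cdots n)$ generate all even permutations by (F2). If $k<n$, set node $2$ aside as in Lemma~\ref{L:core} and fill up with virtual agents. Then $(1\ 3)$ and $(1\ 3\ 4\cdots n)$ generate all permutations of the other nodes.

Let $k\ge40$. There is a solvable instance whose goal reverses the cyclic order of the agents on the long cycle, up to an exchange of two consecutive agents. So at least $\binom k3-k$ triples of agents have to change their cyclic orientation.

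Serialize a plan, and let $E$ be the number of traversals of the arc $(3,4)$. Movements along the long cycle change no orientation. The $E$ traversals divide the plan into $E+1$ periods. In each period, at most three agents visit $\{1,2,3\}$, and a triple can change its orientation only if it contains two of them. Hence
\[
3k(E+1)\ \ge\ \binom k3-k,
\]
which gives $E-k\ge k^2/40$. From one traversal of $(3,4)$ to its next one, an agent makes at least $n$ moves. The length is therefore at least $(E-k)n\ge k^2n/40$.

If $k<40$ and $k<n$, let one agent start on node $4$ and have goal $3$, which takes $n-1$ moves. If $k=n<40$, any solvable instance with $I\ne T$ will do.
\end{proof}

For $k=n$, every movement is a rotation, so Corollary~\ref{C:rot} is tight as well.

\section{Conclusion and Outlook}

The small solution hypothesis holds in a sharp form. When simple moves are permitted and $k<n$, shortest plans on strongly connected digraphs have worst-case length $\Theta(k^2n)$, with or without rotations. The worst-case makespan is $\Theta(kn)$ if agents may follow one another. With rotations alone, the worst case is $\Theta(k^2)$ rotations. The proof needs neither a classification of the induced groups nor a computer enumeration of exceptional graphs.

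Three questions are not answered here. First, the counting step leads to a very large constant and does not provide an efficient algorithm for the last agents. An explicit treatment of small cores and of parity might remedy both. Second, for digraphs that are not strongly connected, the makespan bounds of Corollary~\ref{C:general} and Theorem~\ref{T:lower} differ by a factor of $k$. Third, if agents may move in parallel but only onto nodes that were already blank, then our bounds on the length still apply, while the worst-case makespan as a function of $k$ and $n$ remains to be determined.

\end{document}
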